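# The Capacitated Multiple Depot Ring-Star Problem: Valid Inequalities and a Constant-Factor Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Capacitated Multiple Depot Ring-Star Problem (CMDRSP), each depot operates one ring. Every customer is visited by a ring or assigned to a vertex of a ring, and no ring serves more than $Q$ customers. We study the metric case with unit demands and a common capacity $Q$, in which a ring edge costs $\mu$ times as much as an assignment of the same length. We give a polynomial-time algorithm that respects all capacities exactly and whose approximation ratio is an absolute constant, independent of $\mu$, $Q$ and the number of depots. We first reduce the problem to a rent-or-buy flow problem with many capacitated sinks. We then show that any fractional point for this problem can be either rounded with constant loss or separated by a valid inequality. The constant is large and has not been optimized.

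## 1 Introduction

The Multiple Depot Ring-Star Problem (MDRSP) models optical fiber networks and the collection of sensor data by vehicles. Rings through the depots visit some customers, and the other customers are assigned to ring vertices. In both applications, a ring can serve only a limited number of customers. Sundar and Rathinam [1] gave a polyhedral study and an exact algorithm for the MDRSP, and proposed its capacitated versions for future work. Heuristics and exact methods for capacitated ring-star problems appear in [2,3]. This article concerns worst-case guarantees.

Without capacities, constant factors are known. Chen et al. [4] obtain a randomized 3-approximation for the metric single-depot problem, building on connected facility location [5]. Such algorithms connect each customer to the closest part of the network, which hard capacities rule out. Capacitated location routing is treated in [6] at the price of violating depot capacities.

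Hard capacities were recently handled for problems without assignments. Zhao and Xiao [7] give an $(8+\varepsilon)$-approximation for generalized point-to-point connection, improving the logarithmic ratio of [8]. The closest work to ours is their constant-factor approximation for capacitated-cable facility location with hard facility capacities [9], which also addresses routing with limited fleets. Visiting every customer loses a factor $O(1+\mu)$ in the CMDRSP, and assigning every customer directly to a depot loses $O(1+Q/\mu)$. Together these approaches give $O(\sqrt Q)$. We know of no earlier constant bound for all $\mu$ and $Q$.

We prove such a bound. The difficulty is that an almost balanced region exports a few customers by assignment. The exports of many regions may justify a ring at a larger scale, whose region again leaves a remainder, and so on. Our algorithm treats all these scales without multiplying its losses. It also gives a constant ratio for rent-or-buy network design with capacitated sinks and polynomially bounded demands and capacities.

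The algorithm of [9] is used as a subroutine. We also draw on the following ideas:

- moat growing and pruning [10], and prolonged moat growth [11];
- the round-or-cut method [12,13];
- greedy clustering by radii [14];
- Lipschitz truncation and Vitali covers from analysis [15];
- cutting tours into groups and matching them to facilities, as used for airports and railways (see [16]).

## 2 Problem Description

Let $D$ be the depots, $T$ the customers, and $\ell$ a rational metric on $V=D\cup T$, with zero distances allowed. A *ring-star* consists of a simple cycle through exactly one depot and of further customers, each assigned to a vertex of the cycle. The cycle may consist of the depot alone, or of the depot and one customer. A ring-star costs $\mu$ times the length of its cycle plus the total length of its assignments, where $\mu>0$ is rational.

The CMDRSP asks for at most one ring-star per depot, of minimum total cost, such that each customer belongs to exactly one ring-star and each ring-star has at most $Q$ customers. We may assume $Q\le |T|\le Q|D|$. A depot with several rings is modeled by copies at distance zero.

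**Theorem 1** *There are an absolute constant $C$ and a polynomial-time algorithm that, for every such instance, returns a feasible solution of cost at most $C$ times the optimum.*

At the loss of a constant factor, we may assume that $\mu$ is a positive integer $M$ with $8M\le Q$:

- If $\mu\ge1$, round it up.
- If $\mu<1$, solve the problem for $\mu=1$ and insert the assigned customers into their rings by doubling and shortcutting. This loses a factor of 2, since the optimum for $\mu$ is at least $\mu$ times the optimum for 1.
- If $Q<8M$, use a cheapest feasible assignment of customers to depots. In a ring-star with cycle length $\lambda$, the customer-to-depot distances sum to at most the assignment cost plus $Q\lambda/2\le4M\lambda$.

## 3 Mathematical Formulation

Let $E$ be the set of pairs of vertices, and $\delta(S)$ the pairs with exactly one end in $S$. Let $N(v,s)$ be the closed ball of radius $s$ around $v$. We write $\ell x=\sum_e\ell_ex_e$ and $\langle\varphi,b\rangle=\sum_v\varphi(v)b(v)$.

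### 3.1 A flow formulation

A *flow* is an antisymmetric function $f$ on $V\times V$. Put $f_{uv}=|f(u,v)|$ and $\operatorname{div}f(v)=\sum_wf(v,w)$. A flow is *feasible* for $b\in\mathbb Z^V$ if $\operatorname{div}f\ge b$. Positive entries of $b$ are demands and negative entries are spare capacities. For integers $1\le M\le Q$, define

$$\operatorname{cost}_0(f)=\sum_e\ell_e\min\{f_e,M\},\qquad \operatorname{cost}(f)=\operatorname{cost}_0(f)+\frac MQ\sum_e\ell_ef_e. \tag{1}$$

Both costs are subadditive, and $\operatorname{cost}(f)\le2\sum_e\ell_ef_e$. An edge is *heavy* if $f_e\ge M$ and *light* otherwise.

Discarding unneeded paths makes a feasible flow send exactly the demands to spare capacity. Both costs are concave once the edge directions are fixed. By linearizing and solving a minimum-cost flow problem, we can therefore make a flow integral and supported on a forest without increasing the chosen cost. This can preserve either feasibility or a given integral divergence.

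**Proposition 1** *Let $8M\le Q$, and put $b=1$ on $T$ and $b=-Q$ on $D$. A CMDRSP solution of cost $Z$ gives a feasible flow of cost at most $2Z$. A feasible flow of cost $Z$ can be converted in polynomial time into a CMDRSP solution of cost $O(Z)$.*

The first claim follows by sending each customer along its assignment and then along its ring. The second is proved in the Appendix. Theorem 1 thus follows from the next result.

**Theorem 2** *Let $b\in\mathbb Z^V$ satisfy $b(V)\le0$, and let $1\le M\le Q$ be integers. A feasible flow whose cost is within an absolute constant of the minimum can be found in time polynomial in the input size, $Q$ and $\|b\|_1$.*

Taking $Q\ge\max\{M,\|b\|_1\}$ gives the same conclusion for the rent-or-buy objective $\operatorname{cost}_0$.

In proving Theorem 2, we identify points at distance zero and assume that $b$ has a positive entry. Let $\ell_{\min}$ be the smallest distance. For a flow $f$, put $x^f_e=\min\{1,f_e/M\}$. For a guess $Z$ of the optimum, define

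$$P_Z=\operatorname{conv}\{x^f: f\text{ is integral and feasible for }b,\ \operatorname{cost}(f)\le Z\}.$$

The following inequalities are valid for $P_Z$:

$$0\le x\le1,\qquad M\,\ell x\le Z, \tag{2}$$

$$x(\delta(S))\ge\min\{1,b(S)/M\}\qquad\forall S\subseteq V. \tag{3}$$

### 3.2 Two tools

The *cable cost* of a flow is $\sum_e\ell_e\lceil f_e/Q\rceil$. We use the following special case of the theorem of Zhao and Xiao.

**Fact A** [9] *Given a metric, unit-demand clients, and facilities of capacity $Q$ with no opening costs, the minimum cable cost of routing all clients to facilities can be approximated within a constant factor in polynomial time.*

This covers every polynomially bounded vector $b$. A spare capacity $u$ is represented by $\lceil u/Q\rceil$ facilities and $Q\lceil u/Q\rceil-u$ clients at the same point.

Next, let $X$ be a multiset of points, $R\subseteq V$, and $m\ge1$ an integer. Let $\rho(v)$ be the smallest radius of a ball around $v$ that contains $m$ members of $X$, or $\infty$ if there is none. Put $\sigma(i)=\min\{\rho(i),\ell(i,R)\}$, and assume that it is finite.

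**Lemma 1** *(a) One can assign each $i\in X$ to a center at distance at most $2\sigma(i)$ with the following properties. Every center $c\notin R$ receives at least $m$ members within distance $\rho(c)$, and $\rho(c)\le2\sigma(i)$ for each member $i$ it receives.*

*(b) If an integral flow $f$ carries $X'\subseteq X$ to $R$, then $\sum_{i\in X'}\sigma(i)\le3\sum_e\ell_e\min\{f_e,m\}$.*

*Proof* (a) Start with the centers $R$. Scan $X$ by increasing $\rho$, and make $c$ a center if no center lies within $2\rho(c)$. The balls $N(c,\rho(c))$ of the new centers are disjoint. Assign the members of each ball to its center.

Such a member $i$ has $\ell(i,R)\ge\rho(c)$. It also has $\rho(i)\ge\rho(c)/2$, since otherwise an earlier center would lie within $2\rho(i)$ of $i$, hence within $2\rho(c)$ of $c$.

Assign any other member $i$ to a closest point of $R$ if $\ell(i,R)\le2\rho(i)$. Otherwise assign it to the center that prevented its selection.

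(b) Decompose $f$ into unit paths, view the edges as line segments, and take the first $\sigma(i)/3$ of the path of $i$. If $\sigma(i)>0$, a point $w$ on this portion has $\rho(w)\ge2\sigma(i)/3>\ell(i,w)$. Hence $w$ lies on fewer than $m$ portions. A point of edge $e$ also lies on at most $f_e$ portions. Integrating proves the claim. □

## 4 Polyhedral Analysis

Fix $A=400$, $\varepsilon=1/(400A)$, and a constant $0<p\le\varepsilon/2000$ to be chosen in Section 6. Until then, constants in $O(\cdot)$ do not depend on $p$. Let $k_0$ be the largest integer with $2^{k_0}\le\ell_{\min}/20$.

We show that every $x\in[0,1]^E$ has a cheap laminar family of small cuts, and that $x$ is sparse in each member away from one tree.

Consider a set $U\subseteq V$ with some disjoint distinguished subsets $B$, each having a root $r_B\in B$. The *atoms* are these subsets and the remaining singletons. There are two kinds of *links*:

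- An edge $e$ between different atoms has weight $x_e$. Its *span* $K_e$ is the union of the two atoms.
- Each distinguished set $B$ has a loop at $r_B$, with weight $x(\delta(B))$ and span $B$.

The *mass* of a ball is

$$W(v,s)=\sum_{\text{links with an end in }N(v,s)}\text{weight}\cdot\min\{s,\operatorname{diam}(\text{span})\}. \tag{4}$$

In a laminar family $\mathcal L$, the *children* of a member are its maximal proper subsets in $\mathcal L$. We add a formal top member $\hat V$ with vertex set $V$, whose children are the maximal members of $\mathcal L$. Write $W_U$ for (4) when the distinguished sets are the children of $U$.

Each $U\in\mathcal L$ will have a subset $H_U$, and $H_{\hat V}=\emptyset$. A pair $(v,s)$ is *admissible* for $U$ if $v\in U$, $s=2^k$ for an integer $k\ge k_0$, and

$$20s\le\min\{\ell(v,H_U),\operatorname{diam}V\}.$$

**Proposition 2** *Given $x\in[0,1]^E$, one can compute in polynomial time a laminar family $\mathcal L$ and, for each $U\in\mathcal L$, a tree $F_U$ on a set $H_U\subseteq U$, a root $r_U\in H_U$, and a number $L_U\ge\max\{\ell(F_U),\operatorname{diam}U\}$, such that:*

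1. *$x(\delta(U))\le p$ for all $U\in\mathcal L$;*
2. *$\sum_{U\in\mathcal L}L_U=O(\ell x/p)$;*
3. *$W_U(v,s)\le2\varepsilon s$ for all $U\in\mathcal L\cup\{\hat V\}$ and all admissible $(v,s)$.*

The proof occupies the rest of this section.

### 4.1 Growing and sealing moats

We maintain a forest, initially without edges. Its components, past and present, are *moats*. The process creates *hubs* at vertices, and each hub is *live* until it is sealed. A component is *active* if it contains a live hub.

Phase $k=k_0,k_0+1,\dots$ has scale $s=2^k$ and three steps.

1. **Creation.** Form the links in $V$ with the maximal sealed sets as distinguished sets. Let $W^k$ be (4) restricted to unmarked links. Among the vertices with $W^k(v,s)>\varepsilon s$, choose a maximal set with pairwise distances greater than $2s$. Create a hub $h$ of scale $s_h=s$ at each chosen vertex. Then mark each current link whose ends lie in $N(h,2s)$ for some new hub $h$.

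2. **Growth.** For $4s$ time units, increase the dual variable of every active component at unit rate. Add an edge between two components when the duals of the moats it crosses sum to its length.

3. **Sealing.** Consider each active component $C$ whose live hubs were all created in phases at most $k-2$. Suppose that, at some time during the growth of phase $k-1$, the components containing these hubs had cut values $x(\delta(\cdot))$ summing to at most $p$. Declare those components *sealed*, as one *batch*. The hubs cease to be live.

Write $S_h$ for the set in which hub $h$ is sealed. The root of a sealed set is one of the hubs sealed in it. Put $t_S=8\cdot2^k$ if $S$ is sealed in phase $k$. This bounds the time elapsed when $S$ is sealed.

Stop after the first phase with $s\ge\operatorname{diam}V$ that leaves no live hub. Once $s\ge\operatorname{diam}V$, any active component grows to $V$ and any new hub marks all links. Hence only a constant number of further phases occur.

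The process has three properties.

**(S1)** At the end of its creation phase, the component of $h$ contains $N(h,4s_h)$. The set $S_h$ contains this component. Any set sealed while $h$ is live that meets this component equals $S_h$.

**(S2)** If two sealed sets intersect, the one sealed later properly contains the other.

**(S3)** Disjoint sets from different batches, both sealed in phases at least $k$, are at distance greater than $4\cdot2^k$.

Property (S1) follows from Steps 2 and 3.

For the other two, let $S$ be sealed from component $C$ in phase $j$. Then $C$ contains every vertex within $4\cdot2^j$ of $S$. Other batches of phase $j$ are disjoint from $C$. A set $S'$ sealed later is a moat, so it is disjoint from $C$ or nested with it. If $S'\subseteq C$, its hubs were created after phase $j$, which forces $S'=C$. Thus $S'$ contains $C$ or is disjoint from it.

It remains to see that the containment in (S2) is proper. A ball of radius $s$ inside one maximal sealed set has mass at most $2ps$. So $N(h,s_h)$ lies in no set sealed before $h$ was created.

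### 4.2 Cost of the process

Let $n_k$ be the number of active components after Step 1 of phase $k$. Put

$$\Gamma=\sum_k2^kn_k,\qquad \beta=\sum_hs_h.$$

The total dual $Y$ is at most $4\Gamma$. At most $n_{k-1}$ sets are sealed in phase $k$, so $\sum_St_S\le16\Gamma$.

**Lemma 2** *We have $\beta=O(\ell x)$ and $\Gamma=O(\ell x/p)$.*

*Proof* Consider a component that remains active after phase $k$. Either it contains a hub from phase $k$ or $k-1$, or its active subcomponents had total cut value above $p$ throughout phase $k-1$. That phase lasts $2^{k+1}$ time units. By dual feasibility, the integral over all time of the total cut value of active components is at most $\ell x$. Counting also the hubs of phase $k+1$ in $n_{k+1}$, we obtain

$$\Gamma\le7\beta+\ell x/p. \tag{5}$$

Now sum the inequalities $\varepsilon s_h<W^k(h,s_h)$. The balls $N(h,s_h)$ of one phase are disjoint, so an edge is counted at most twice per phase. An edge with $\ell_e>s_h$ contributes $x_es_h$. An edge with $\ell_e\le s_h$ becomes marked. It contributes at most $x_e\ell_e$, plus $x_e\min\{s_h,\operatorname{diam}B\}$ for each sealed atom $B$ containing one of its ends. A counted loop also becomes marked. Consequently,

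$$\varepsilon\beta\le6\,\ell x+\sum_{h,B}w_{hB}\min\{s_h,\operatorname{diam}B\}, \tag{6}$$

where $0\le w_{hB}\le2p$ and $\sum_hw_{hB}\le3p$. If $w_{hB}>0$, then $B$ meets $N(h,2s_h)$. By (S1) and (S2), it is a maximal sealed proper subset of $S_h$.

We bound the last sum by telescoping diameters. Fix a sealed set $S$, and let $B$ range over its maximal sealed proper subsets. Take $u,u'\in S$ at distance $\operatorname{diam}S$. Let $\lambda_S$ be the total length of those edges on the forest path from $u$ to $u'$ that lie inside no $B$.

Attribute each dual increment to the first subsequently sealed set containing its moat, if there is one. Let $Y_S$ be the amount attributed to $S$. The path crosses each moat at most twice. At most two of its edges leave each $B$, and increments attributed to $B$ or its subsets contribute at most $t_B$ to each. Thus $\lambda_S\le2Y_S+2\sum_Bt_B$, and

$$\sum_S\lambda_S\le40\Gamma.$$

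Put $\psi=\ell(u,\cdot)$, and let $I_B$ be the smallest interval containing $\psi(B)$. These intervals cover $[0,\operatorname{diam}S]$ except for measure at most $\lambda_S$. Choose disjoint measurable sets $J_B\subseteq I_B$ with the same union, and put $\eta_B=\operatorname{diam}B-|J_B|\ge0$. Then

$$\sum_B\eta_B\le\sum_B\operatorname{diam}B-\operatorname{diam}S+\lambda_S.$$

Summing over $S$ shows that all the $\eta_B$ together total at most $40\Gamma$.

Suppose $S_h=S$ and $B$ meets $N(h,2s_h)$. The window $I_h=[\psi(h)-3s_h,\psi(h)+3s_h]$ contains a part of $I_B$ of length at least $\min\{s_h,|I_B|\}$. Therefore

$$\min\{s_h,\operatorname{diam}B\}\le|J_B\cap I_h|+\eta_B.$$

The sum in (6) is thus at most $12p\beta+120p\Gamma$. With (5), this gives $(\varepsilon-852p)\beta\le126\,\ell x$. Both claims follow. □

### 4.3 Selecting the laminar family

Place the maximal sealed sets in $\mathcal L$. For each $U$ placed in $\mathcal L$, we grow a set of terminals. At all times, $F_U$ is the smallest subtree of the final forest that contains the terminals. To *open* a sealed set $S$ means to make all hubs with $S_h=S$ terminals.

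Open $U$, and apply the following rules until neither applies, giving priority to the first.

1. If $F_U$ meets an unopened sealed subset of $U$, open that subset.
2. For $v\in U$, let $t(v)=t_S$, where $S$ is the smallest opened set containing $v$. If $\ell(v,V(F_U))>2t(v)$, make $v$ a terminal.

Set $H_U=V(F_U)$ and $L_U=\ell(F_U)+4t_U$. Rule 2 gives $L_U\ge\operatorname{diam}U$. Place the maximal unopened sealed subsets of $U$ in $\mathcal L$ and recurse. They avoid $F_U$, so all the trees are disjoint. Property 1 of Proposition 2 holds by construction.

For property 2, let $F$ be the union of the trees. Its length is the integral over time of the sum of the $F$-degrees of the active components. Contracting the current components leaves a forest. Hence that sum is at most twice the number of active components plus the number of inactive components of degree one.

Let $I$ be an inactive component of degree one at time $\tau$, with its edge in $F_U$. Let $w$ be the first terminal of $F_U$ placed in $I$.

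- Suppose $w$ is a hub. It is not live at time $\tau$. If it were already sealed, then $S_w\subseteq I$ and $S_w\ne U$. The tree would have met $I$ before having a terminal there, giving $I$ degree at least two. So $w$ has not yet been created, and $\tau\le4s_w$.
- Suppose $w$ came from Rule 2. Then $\tau\le t(w)$, evaluated when $w$ was added. Otherwise $I$ would contain the opened set defining $t(w)$, and hence an earlier terminal.

Each application of Rule 2 lengthens $F$ by more than $2t(w)$. Therefore

$$\ell(F)\le2Y+4\beta+\ell(F)/2.$$

Lemma 2 and $\sum_St_S\le16\Gamma$ now give property 2.

### 4.4 Sparsity

Let $(v,s)$ be admissible for $U$, with $s=2^k$. We first make two observations. Both are immediate for $\hat V$, so assume $U\in\mathcal L$ in proving them.

**(i)** *A set sealed before phase $k$ that meets $U\cap N(v,2s)$ lies in a child of $U$.*

Every $w\in U\cap N(v,2s)$ has $2t(w)\ge\ell(w,H_U)\ge18s$. So every opened set containing $w$, including $U$, was sealed after phase $k$. The set in question is thus an unopened subset of $U$.

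**(ii)** *If $s_h\le s$ and $N(h,2s_h)$ meets $U\cap N(v,s)$, then $S_h$ lies in a child of $U$.*

Since $U$ was sealed after phase $k$, (S1) and (S2) give $S_h\subseteq U$. Also $\ell(v,h)\le3s$, so $h\notin H_U$. Hence $S_h$ is unopened.

Suppose a hub of phase $k$ lies within $2s$ of $v$. By (S1) and (ii), $N(v,s)$ lies inside one child. Then $W_U(v,s)\le2ps$.

Otherwise $W^k(v,s)\le\varepsilon s$. By (S3), the children that meet $N(v,2s)$ and were sealed in phase $k$ or later belong to one batch. Their loops and incident edges contribute at most $2ps$ to $W_U(v,s)$.

Consider any other link counted in $W_U(v,s)$. By (i), it was a link in phase $k$. It was unmarked when $W^k$ was evaluated: by (ii), a marked edge would lie inside a child, and a marked loop would belong to a proper subset of a child. If the link is an edge of length at least $s$, it contributes equally to $W_U$ and $W^k$. Otherwise its ends lie in $N(v,2s)$, and (i) shows that their atoms are the same in both.

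Thus $W_U(v,s)\le(\varepsilon+2p)s$. This completes the proof of Proposition 2. □

## 5 Separation Algorithms

Given $x$, we first check (2). We then compute $\mathcal L$ and check (3) for its members. If no inequality is violated, then

$$b(U)\le M\,x(\delta(U))\qquad\forall U\in\mathcal L. \tag{7}$$

We process the members of $\mathcal L$, children first, and finish with $\hat V$. Processing $U$ chooses an integral flow $g_U$ inside $U$ and subtracts its divergence from the current demand vector. Afterwards, the only possible positive entry in $U$ is at $r_U$, and it is at most $b(U)^+=\max\{b(U),0\}$. Processing $\hat V$ leaves no demand, so the sum of all the $g_U$ is feasible.

Let $b^U$ be the current vector on $U$ just before $U$ is processed. It agrees with $b$ outside the children. On a child $B$, its total is $b(B)$. Its only possible positive entry in $B$ is at $r_B$, and by (7) that entry is at most $M\,x(\delta(B))$.

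A function is *$a$-Lipschitz* if $|\varphi(u)-\varphi(w)|\le a\,\ell(u,w)$ for all $u,w$. Define the linear program

$$\Lambda_U(v,s)=\max\{\langle\varphi,b^U\rangle:\ \varphi\text{ is 1-Lipschitz on }U,\ 0\le\varphi\le(s-\ell(v,\cdot))^+\}.$$

It measures the cost of sending the demand in a ball to spare capacity or out of the ball.

### 5.1 A truncation lemma

The next lemma flattens a Lipschitz function on given sets and bounds the loss by the values $\Lambda_U$.

**Lemma 3** *Let $\varphi\ge0$ be 1-Lipschitz on $U$, and let $\mathcal K$ be a family of subsets of $U$. There is an $A$-Lipschitz function $\varphi'$, constant on each $K\in\mathcal K$, with $0\le\varphi'\le\varphi$ and*

$$\langle\varphi,b^U\rangle\le\langle\varphi',b^U\rangle+3A\sum_i\Lambda_U(c_i,s_i).$$

*Here $\varphi(c_i)>0$, each $s_i$ is an integer power of two, and $\sum_is_i\le40\sum_{K\in\mathcal K}\operatorname{diam}K$. If all members of $\mathcal K$ are pairs, we can also ensure $s_i\le\varphi(c_i)/20$.*

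*Proof* Let $d$ be the shortest-path distance when moves within a member of $\mathcal K$ are free. Put

$$\varphi'(v)=\min_w\{\varphi(w)+A\,d(v,w)\},\qquad \chi=\varphi-\varphi'.$$

Then $\varphi'$ has the stated pointwise properties, and $\chi$ is $(A+1)$-Lipschitz.

Suppose $\chi(v)>0$. Let $w$ attain the minimum, and put $\Delta=\varphi(v)-\varphi(w)$ and $r=2\Delta/A$. Then

$$\chi(v)\le\Delta\le\min\{\varphi(v),\ell(v,w)\},\qquad d(v,w)<r/2.$$

Follow a shortest $d$-walk from $v$ to $w$ that uses each member of $\mathcal K$ at most once. Stop when it first reaches $\ell$-distance at least $r$ from $v$. The members used so far meet $N(v,r)$, and their diameters sum to at least $r/2$.

If all members of $\mathcal K$ are pairs, set $r_v=r$. Otherwise let $r_v$ be the maximum of $r$ and the diameters of the members used. In that case these members lie in $N(v,2r_v)$, and their diameters sum to at least $r_v/2$.

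Greedily select disjoint balls $N(c_i,2r_i)$ from the balls $N(v,2r_v)$, in order of decreasing radius. Each member of $\mathcal K$ is used for at most two selected balls. Hence $\sum_ir_i\le4\sum_K\operatorname{diam}K$.

For each $v$ with $\chi(v)>0$, some $i$ has $r_i\ge r_v$ and $\ell(v,c_i)\le4r_i$. Therefore $\chi\le\max_i\kappa_i$, where $\kappa_i=A(5r_i-\ell(c_i,\cdot))^+$. With an empty maximum equal to zero, put

$$\chi_i=\min\{\chi,\max_{j\le i}\kappa_j\}-\min\{\chi,\max_{j<i}\kappa_j\}.$$

These functions sum to $\chi$, are $3A$-Lipschitz, and satisfy $0\le\chi_i\le\kappa_i$. Let $s_i$ be the power of two in $[5r_i,10r_i)$. Then $\langle\chi_i,b^U\rangle\le3A\,\Lambda_U(c_i,s_i)$. In the case of pairs, $s_i\le20\varphi(c_i)/A=\varphi(c_i)/20$. □

### 5.2 Separation of ball inequalities

Before processing $U$, we check that

$$\Lambda_U(v,s)\le Ms \tag{8}$$

for each of the polynomially many admissible pairs. For $s\le\ell_{\min}$ we have $\Lambda_U(v,s)=s\,b^U(v)^+$. So the check at scale $2^{k_0}$ also covers every smaller radius at vertices outside $H_U$.

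**Proposition 3** *Let $(v,s)$ be an admissible pair violating (8), with $s$ smallest. Let $E'$ be the edge links of $U$ with an end in $N(v,s)$. Then the inequality in $y$*

$$s\,y(\delta(U))+\sum_{e\in E'}\min\{s,\operatorname{diam}K_e\}\,y_e\ \ge\ 3\varepsilon s \tag{9}$$

*is valid for $P_Z$ and is violated by $x$.*

*Proof* At $x$, the left side is at most $(p+2\varepsilon)s<3\varepsilon s$ by Proposition 2.

Suppose $f$ is feasible for $b$ and $x^f$ violates (9). Then no edge of $\delta(U)$ is heavy. The spans of the heavy edges in $E'$ have total diameter less than $3\varepsilon s$.

Apply Lemma 3 to these spans and an optimal $\varphi$ for $\Lambda_U(v,s)$. If there are no such spans, then $\varphi'=\varphi$. Otherwise $s>\ell_{\min}$, each $c_i$ lies in $N(v,s)$, and $\sum_is_i\le120\varepsilon s$. Since $\ell(c_i,H_U)\ge19s$, the minimality of $s$ gives (8) for every $(c_i,s_i)$. In both cases,

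$$\Lambda_U(v,s)\le\langle\varphi',b^U\rangle+360A\varepsilon Ms.$$

On each atom, let $\varphi''$ be the minimum of $\varphi'$ over that atom. Outside $U$, put $\varphi''=0$. Only child roots in $N(v,s)$ can contribute positively to $\langle\varphi'-\varphi'',b^U\rangle$. Their total contribution is at most $AM$ times the loop terms of $W_U(v,s)$, hence at most $2A\varepsilon Ms$.

The vectors $b^U$ and $b$ have equal totals on every atom. Thus

$$\langle\varphi'',b^U\rangle=\langle\varphi'',b\rangle\le\sum_{uw\in E}f_{uw}\,|\varphi''(u)-\varphi''(w)|.$$

Only edges in $\delta(U)\cup E'$ can contribute. Heavy edges contribute zero, because $\varphi'$ is constant on their spans. Light edges have $f_e=Mx^f_e$. The difference of $\varphi''$ is at most $s$ on $\delta(U)$, and at most $A\min\{s,\operatorname{diam}K_e\}$ on $E'$. So the sum is at most $3A\varepsilon Ms$.

Altogether $\Lambda_U(v,s)\le365A\varepsilon Ms<Ms$, a contradiction. □

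### 5.3 Processing one set

**Lemma 4** *Suppose (8) holds for all pairs admissible for $U$. Then $g_U$ can be computed in polynomial time with the following guarantees.*

*(a) If $U=\hat V$, then $\operatorname{cost}(g_U)=O(\operatorname{cost}(f'))$ for every flow $f'$ feasible for $b^U$.*

*(b) If $U\in\mathcal L$, then $\operatorname{cost}(g_U)=O(\operatorname{cost}(f')+ML_U)$ for every flow $f'$ inside $U$ that is feasible for $b^U-M\mathbf 1_{r_U}$.*

*Proof* Write $H=H_U$. The flow $g_U$ is the sum of the flows in three steps.

*Step 1: moving demand to $H$ or to spare capacity.* Compute an integral flow $z$ inside $U$ that minimizes $\sum_e\ell_ez_e$ subject to $\operatorname{div}z\ge b^U$ on $U\setminus H$. By duality, its value is $\langle\varphi,b^U\rangle$ for a 1-Lipschitz $\varphi\ge0$ that vanishes on $H$. For $\hat V$, we may shift $\varphi$ to have minimum zero. In either case, $\varphi\le\min\{\ell(\cdot,H),\operatorname{diam}V\}$.

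Apply Lemma 3 to the heavy edges of $f'$. Since $s_i\le\varphi(c_i)/20$, inequality (8) applies to every $(c_i,s_i)$. Also, $\varphi'$ vanishes on $H$, so $\langle\varphi',b^U\rangle\le\langle\varphi',\operatorname{div}f'\rangle$. Hence

$$\sum_e\ell_ez_e\le A\sum_{e\text{ light}}\ell_ef'_e+120AM\sum_{e\text{ heavy}}\ell_e=O(\operatorname{cost}(f')).$$

For $\hat V$, take $g_U=z$, which proves (a). Otherwise, all remaining demand is now on $H$.

*Step 2: reaching spare capacity from $H$.* Let $X$ be the multiset of remaining units of spare capacity in $U$. Apply Lemma 1(a) with $R=H$ and $m=M$. The *price* of a unit is its distance to its center.

Build an auxiliary instance on $U$ with the same demands. Replace each unit of $X$ by a leaf of capacity one, attached to its center by an edge of length $\text{price}/M$. Add $2M$ units of artificial capacity at $r_U$. Solve this instance by Fact A, and make the flow integral within the installed cables.

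Convert the result into a flow in $U$ by sending each unit that ends at a leaf from the center to the leaf's true location. The resulting cost is at most $2M$ times the cable cost. At most $2M$ units of demand remain, all at $r_U$.

We must bound the auxiliary optimum. Put $Z'=\operatorname{cost}(f')+\operatorname{cost}(z)+ML_U$. From $f'-z$ we obtain an integral flow of cost at most $Z'$ that sends the demand to some $X'\subseteq X$ and to at most $M$ artificial units. Its total transport distance is at most $(Q/M)Z'$. Lemma 1(b) gives $\sum_{i\in X'}\sigma(i)\le3Z'$.

Reverse the paths to $X'$ and continue them along $F_U$ to $r_U$. By concavity, there is a tree $\Theta$ rooted at $r_U$ and containing $X'$ such that

$$\sum_{e\in\Theta}\ell_e\min\{n_e,M\}\le Z', \tag{10}$$

where $n_e$ is the number of members of $X'$ below $e$.

Call a center outside $H$ *thin* if it has fewer than $M$ members of $X'$, and *thick* otherwise. List the members of $X'$ that belong to thin centers in depth-first order on $\Theta$. Cut the list into blocks of size $M$, and replace a final incomplete block by artificial units.

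Choose a uniformly distributed representative in each full block so that different representatives have different centers. This is possible because the uniform marginals form a fractional matching between blocks and thin centers, which is a convex combination of matchings. Replace each block by $M$ units of its representative's center $c$ that have price at most $\rho(c)$. For each thick center, keep its members of $X'$ and choose one uniformly as a representative. Keep all members of $X'$ whose centers are in $H$.

Every member is a representative with probability at most $1/M$. The following bounds hold in expectation.

- The total price of the units now used is at most $2\sum_{X'}\sigma\le6Z'$.
- An edge of $\Theta$ has a representative below it with probability at most $\min\{1,n_e/M\}$. Each representative $i$ is within $2\sigma(i)$ of its center. So $H$ and all used leaves are spanned by a tree of length $O(Z'/M)$.
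- At most two blocks have members on both sides of an edge $e$. A block with $n$ members below $e$ has, on average, $2n(M-n)/M$ members separated from its representative by $e$. The incomplete block sends at most $\min\{n_e,M\}$ units across $e$. By (10), the total transport distance increases by $O(Z')$.

Fix an outcome in which the tree length $\lambda$ and the transport distance $\tau$ satisfy $\lambda+\tau/Q=O(Z'/M)$. Working up from the leaves, push fewer than $Q$ units along each tree edge so that all remaining supplies and demands are multiples of $Q$. These have an optimal transport flow in multiples of $Q$, of value at most $\tau+Q\lambda$. The total cable cost is at most $2\lambda+\tau/Q$. Hence Step 2 costs $O(Z')$.

*Step 3: the remainder.* Send as much as possible of the demand at $r_U$ directly to spare capacity in $U$. This costs at most $4ML_U$ and leaves exactly $b(U)^+$ units. □

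### 5.4 Separation of the cost inequality

Suppose all sets have been processed without finding a violated inequality. Write $G_U=\operatorname{cost}(g_U)$ and $G=G_{\hat V}+\sum_{U\in\mathcal L}G_U$.

**Proposition 4** *There is an absolute constant $C_1$, independent of $p$, such that every $y\in P_Z$ satisfies*

$$G\le C_1Z+3C_1M\sum_{U\in\mathcal L}L_U+(C_1+1)\sum_{U\in\mathcal L}G_U\,y(\delta(U)). \tag{11}$$

*Proof* Fix a feasible flow $f$ of cost at most $Z$. Call $U\in\mathcal L$ *quiet* if $x^f(\delta(U))<1$. In that case, fewer than $M$ units of $f$ cross $\delta(U)$.

We follow the algorithm and maintain a comparison flow, initially $f$, that is feasible for the current demand vector. When $U$ is processed, we change this flow only inside $U$. By laminarity, it still agrees with $f$ on $\delta(U)$ at that moment.

If $U$ is not quiet, subtract $g_U$ from the comparison flow. Its cost increases by at most $G_U$.

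If $U$ is quiet, let $I_U$ be the cost of the comparison flow inside $U$. Take this inner part and redirect every unit that leaves $U$ to $r_U$. This gives a flow as in Lemma 4(b), of cost at most $I_U+2ML_U$. For a suitable $C_1$,

$$G_U\le C_1(I_U+ML_U).$$

Now delete the inner part from the comparison flow, keeping the flow on $\delta(U)$. The demand remaining after $g_U$ is $b(U)^+$, which is at most the outflow. Together with the inflow, it amounts to fewer than $M$ units. Since $b(U)$ is at most the net outflow, all these units can be sent directly to spare capacity in $U$ or to the tails of outgoing edges. This restores feasibility at cost at most $2ML_U$.

Finally, Lemma 4(a) bounds $G_{\hat V}$ by $C_1$ times the cost of the last comparison flow, if $C_1$ is large enough. Summing the changes gives

$$G_{\hat V}+\sum_{U\text{ quiet}}G_U\le C_1\Big(Z+3M\sum_UL_U+\sum_{U\text{ not quiet}}G_U\Big).$$

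Every set that is not quiet has $x^f(\delta(U))\ge1$. So (11) holds for $x^f$, and by convexity on $P_Z$. □

## 6 Round-or-Cut Algorithm

*Proof of Theorem 2* Set $p=\min\{\varepsilon/2000,\ 1/(2C_1+2)\}$. Given $Z$ and $x$, run the procedure of Section 5 and finally check (11) at $x$. If any check fails, we have a valid inequality for $P_Z$ that is violated by $x$.

Otherwise, the last term of (11) at $x$ is at most $G/2$. Proposition 2 and (2) give

$$G\le2C_1Z+6C_1M\sum_UL_U=O(Z).$$

We then return the sum of the flows $g_U$, which is feasible and costs at most $G$.

The procedure runs in polynomial time. The total demand and the total spare capacity never increase, so all calls to Fact A have polynomial size. The coefficients of (2), (3), (9) and (11) are formed from input numbers, scales and integral flows. Their encoding lengths are polynomially bounded independently of $x$.

The vertices of $P_Z$ lie in $\{0,1/M,\dots,1\}^E$. The ellipsoid method [17] therefore either reaches a point at which the procedure returns a flow, or certifies that $P_Z$ is empty, in polynomial time.

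Try $Z=\ell_{\min},2\ell_{\min},4\ell_{\min},\dots$ until a flow is returned. The optimum is at least $\ell_{\min}$, and $P_Z$ is nonempty once $Z$ reaches the optimum. The final value of $Z$ is thus at most twice the optimum. □

Theorem 1 follows from Theorem 2, Proposition 1 and the reductions of Section 2.

## 7 Conclusion

The metric CMDRSP with unit demands and a common ring capacity admits a constant-factor approximation for every cost ratio and any number of depots, without violating capacities. The algorithm relies on the ellipsoid method and is not intended for direct implementation. Our proof does not cover different ring capacities at different depots, because the conversion in the Appendix counts customers modulo a single $Q$. That case and a small explicit ratio remain for future work.

## A Appendix

We use the constant-factor rounding of the metric relaxation of 0-extension on planar graphs, and only for forests.

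**Fact B** [18] *Given a planar graph with edge weights $w\ge0$, a semimetric $\ell$ on its vertices, and a nonempty set of terminals, one can find in polynomial time a map $\theta$ from vertices to terminals that fixes the terminals and satisfies*

$$\sum_{uv}w_{uv}\,\ell(\theta(u),\theta(v))=O\Big(\sum_{uv}w_{uv}\,\ell(u,v)\Big).$$

*Proof of the second claim of Proposition 1* We may assume that $f$ is integral and sends each customer $i$ to a depot $r(i)$. Let $R$ be the set of used depots. Add dummy customers at these depots until each has exactly $Q$ customers. Let $X$ be the multiset of real and dummy customers. By (1),

$$\sum_{i\in X}\ell(i,r(i))\le(Q/M)Z. \tag{12}$$

*Clustering.* Define $\rho$ and $\sigma$ as in Lemma 1, with $m=4M\le Q/2$. Part (b) gives $\sum_i\sigma(i)\le12Z$. For $r\in R$, the radius $\rho(r)$ is at most twice the mean distance from $r$ to its customers. By (12), $\sum_{r\in R}\rho(r)\le2Z/M$.

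Let $r\in R$ be closest to $i$. If $\ell(i,r)\ge\rho(r)$, then $\rho(i)\le2\sigma(i)$. Otherwise $\rho(i)\le2\rho(r)$, and this happens for fewer than $m$ members per depot. Hence $\sum_i\rho(i)=O(Z)$.

Apply Lemma 1(a) with no initial centers. It moves the members of $X$ through total distance $O(Z)$ to centers $c$, each holding $n_c\ge4M$ members.

*A flow between centers.* Subtract these moves from $f$. The resulting divergence is congruent modulo $Q$ to $n_c$ at each center and to zero elsewhere. Make this flow integral and supported on a forest. Apply Fact B with the centers as terminals and the flow values truncated at $M$ as weights. Map the flow through $\theta$, and again make it integral and supported on a forest.

We obtain a flow $g$ on the centers with $\operatorname{cost}_0(g)=O(Z)$ and $\operatorname{div}g(c)\equiv n_c\pmod Q$.

*Limiting light outflow.* Root each tree of $g$. At each center $v$, group the light edges carrying flow from $v$ to its children into bundles of total flow in $[M,2M)$. Leave a remainder of total flow below $M$.

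In each bundle, let $w$ be the child closest to $v$. Send the entire bundle from $v$ to $w$, and from $w$ to the other children of the bundle. The edge $vw$ becomes heavy, and $\operatorname{cost}_0$ at most triples.

Each center now sends less than $M$ on a light edge to its parent, less than $M$ on light edges to its children, and less than $2M$ to its siblings. It holds enough members to supply all these edges. Move that many members along each light edge.

Every component of the heavy forest, including isolated centers, now holds a multiple of $Q$ members. This forest has length $O(Z/M)$. If $d_i$ is the distance from member $i$ to its current position, then $\sum_id_i=O(Z)$.

*Groups and depots.* Cut an Euler tour of each doubled component into segments holding exactly $Q$ members. Let segment $J$ have length $\lambda_J$ and first point $a_J$. Then $\sum_J\lambda_J=O(Z/M)$.

Give the pair $(J,r)$ weight $1/Q$ for each member $i$ of $J$ with $r(i)=r$. This is a fractional perfect matching between segments and depots in $R$. So a minimum-cost perfect matching $J\mapsto r_J$ satisfies

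$$\sum_J\ell(a_J,r_J)\le\sum_J\lambda_J+\frac1Q\sum_i\big(d_i+\ell(i,r(i))\big)=O(Z/M).$$

*Rings.* Discard the dummies. Cut the real customers of each segment, in order, into blocks of size $M$. In each full block, choose the customer with smallest $d_i$ and assign the others to it. The ring of $r_J$ visits the chosen customers in order. Assign a final incomplete block to $r_J$.

The chosen customers have total displacement at most $\sum_{i\in J}d_i/M$. By the triangle inequality, the ring and its assignments cost

$$O\Big(M\lambda_J+M\,\ell(a_J,r_J)+\sum_{i\in J}d_i\Big).$$

These bounds sum to $O(Z)$. Each depot has at most one ring-star, each ring-star has at most $Q$ customers, and every customer belongs to exactly one. □
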